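\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf 1}

\title{Weakly Coupled Q-Learning from Local Coverage,\\ with Rates Free of the Number of Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Shar and Jiang proved that weakly coupled Q-learning (WCQL) converges to the optimal action value $Q^*$ of a weakly coupled Markov decision process (WCMDP) if each of the exponentially many joint state-action pairs is visited infinitely often. We show that the same updates, applied to recombined transitions, converge as soon as each \emph{subproblem} is explored, and we give a finite-sample bound. Suppose that no subproblem's endogenous state restricts the actions of the others, as in restless bandits and packing problems. Then, for a fixed accuracy per subproblem, the number of samples needed from each local transition distribution is bounded independently of the number $N$ of subproblems and of the constraints. Without this property, a factor $N$ is unavoidable. For both classes, we determine the minimax error of estimating $Q^*$ up to an absolute constant, at every sample size. The main tool is a bound on the entropic risk premium of a WCMDP, proved by tracking the marginal contribution of each subproblem.
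\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is expensive when a system has many components, because the number of states and actions is exponential in the number of components. In a \emph{weakly coupled MDP} (WCMDP), $N$ subproblems have separate dynamics and rewards, share an exogenous state, and compete for resources through constraints on their actions \cite{hawkins,adelman}. Every step yields a transition of every subproblem, so one may hope that a large system takes no longer to learn than a small one.

El Shar and Jiang \cite{elshar} introduced \emph{weakly coupled Q-learning} (WCQL), which learns Lagrangian upper bounds from the subproblems and projects a Q-learning iterate onto them. Their main theorem states that the subproblem estimates converge, that the limiting bounds are valid, and that the projected iterate converges to $Q^*$. It gives no rate, and it requires infinitely many visits to every \emph{joint} state-action pair, just as ordinary Q-learning does. WCQL can indeed need $2^N$ steps on very simple instances (Example~\ref{ex}).

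We ask how much experience is really needed to learn all of $Q^*$. Let $H$ be the effective horizon, $K$ the number of endogenous state-action pairs of a subproblem, and $W$ the number of exogenous states. Call each local or exogenous transition distribution a \emph{row}. The total reward per period is of order $N$, so we aim for uniform error $\varepsilon N$. The answer depends on whether the WCMDP is \emph{non-blocking}, meaning that the endogenous state of one subproblem never restricts what the others may do. Put
\begin{equation}\label{eq:D}
D_1=N\log(4K)+\log W,\qquad D_2=\log(4K)+W,\qquad
D=\begin{cases}\min\{D_1,D_2\}&\text{if non-blocking},\\ D_1&\text{otherwise.}\end{cases}
\end{equation}

\textbf{Main contributions.}
\begin{enumerate}
\item We run the updates of WCQL on transitions assembled from subproblem transitions seen at different times. All three conclusions of \cite[Theorem 1]{elshar} then hold under coverage of the subproblems alone. At constant confidence, $O(H^4D/\varepsilon^2)$ samples per row suffice, from a single trajectory with an arbitrary adaptive behavioral policy (Theorem~\ref{thm:ql}). For non-blocking problems, this is bounded independently of $N$.
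\item We show that replaying all recombinations reduces the requirement to $O(H^3D/\varepsilon^2)$, with no burn-in, no further logarithms, and no error from a duality gap (Theorem~\ref{thm:replay}).
\item We prove that $\Omega(H^3D/\varepsilon^2)$ samples per row are necessary in both classes (Theorem~\ref{thm:lower}). Thus, without an exogenous state, arbitrarily many non-blocking constraints change the minimax error by at most a constant factor, while a single blocking constraint can multiply the sample size by $N$.
\end{enumerate}

\section{Related Literature}

\textbf{Weakly coupled MDPs.} The Lagrangian approach goes back to restless bandits \cite{whittle} and was developed for WCMDPs in \cite{hawkins,adelman}. Many learning methods target an index or Lagrange policy \cite{avrachenkov,killian}, whereas WCQL targets $Q^*$. The closest finite-sample result is due to Wu, Zurek, Wang, and Xie \cite{wu}. They study average-reward problems with uniformly mixing subproblems and packing constraints, which are non-blocking. With $m$ simulated samples per row, their gap per subproblem is $\widetilde O(N/\sqrt m)+O(1/\sqrt N)$ for heterogeneous subproblems of fixed size. Our non-blocking bounds have neither the factor $N$ nor the second term. Their criterion differs from ours and their policy is computable in polynomial time, so neither result contains the other.

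\textbf{Q-learning and empirical planning.} For unstructured MDPs, synchronous Q-learning uses $\widetilde O(H^4/\varepsilon^2)$ samples per pair, and this power of $H$ is tight \cite{li}. Empirical planning attains $H^3$ \cite{azar}. Zurek and Chen \cite{zurek} obtained $O(H^3\varepsilon^{-2}\log(|\mathcal S||\mathcal A|/\delta))$ at all accuracies, for both values and policies. On a WCMDP, that result calls for order $NH^3\log K/\varepsilon^2$ samples of every joint pair. Our treatment of the Q-learning recursion follows the sandwich argument of \cite{wainwright}, but centers it at a risk-sensitive fixed point.

\textbf{Factored dynamics.} Combining transitions of independent components is an established idea \cite{kearns,pitis}. Lu et al.\ \cite{lu} use it, with a simulator, in empirical planning and variance-reduced Q-learning. Their sample sizes can be as small as the size of the largest component times $H^3/\varepsilon^2$, up to logarithmic factors. Avoiding an exponential sample size is therefore not new. In a WCMDP, however, the logarithm of the size of the joint space is itself of order $N$. We show that this factor is necessary in general and remove it for non-blocking constraints.

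\textbf{Marginal contributions and the entropy method.} Our proof compares the system with one in which a subproblem's reward is deleted. This comparison, and its one-step inequality in the risk-neutral case, come from the dynamic pivot mechanism of Bergemann and V\"alim\"aki \cite{bergemann}. We combine it with recursive entropic Bellman equations \cite{howard,hansen}, Herbst's argument and the tensorization of entropy \cite{blm}, and a total-variance calculation of the kind used in \cite{azar}. To our knowledge, the resulting Proposition~\ref{prop:risk} is new.

\section{Preliminaries}

This section fixes the model and describes two kinds of bounds on $Q^*$. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Weakly Coupled MDPs}

We use the model of \cite{elshar}, with all spaces finite. A state is $s=(x,w)\in\mathcal S$, where $x\in\prod_{i=1}^N\mathcal X_i$ is endogenous and $w\in\mathcal W$ is exogenous. Subproblem $i$ has state $s_i=(x_i,w)$ and action $a_i\in\mathcal A_i$. We call $(s_i,a_i)$ a \emph{local pair}. The feasible set
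\[
\mathcal A(s)=\Bigl\{a\in\textstyle\prod_i\mathcal A_i:\ \sum_i d_i(s_i,a_i)\le b(w)\Bigr\},
\qquad d_i(s_i,a_i),\,b(w)\in\mathbb R^L,
\]
is assumed nonempty. Transitions and rewards are
\[
P(x',w'\mid s,a)=q(w'\mid w)\prod_i p_i(x_i'\mid x_i,a_i),\qquad r(s,a)=\sum_i r_i(s_i,a_i),
\]
normalized so that $r_i\in[0,1]$. The rows are the distributions $p_i(\cdot\mid x_i,a_i)$ and $q(\cdot\mid w)$. The discount factor is $\gamma\in[0,1)$, and
\[
H=(1-\gamma)^{-1},\qquad K=\max_i|\mathcal X_i||\mathcal A_i|,\qquad W=|\mathcal W|.
\]
Let $\Z$ be the set of feasible pairs $z=(s,a)$, so $|\Z|\le K^NW$, and let $\|\cdot\|$ be the maximum norm on $\Z$. We write $\mu f$ or $\mu(f)$ for the mean of $f$ under $\mu$, and $Pf(z)=P_zf$ with $P_z=P(\cdot\mid z)$. The optimal action value solves $Q^*=r+\gamma PV^*$, where $V^*(s)=\max_{a\in\mathcal A(s)}Q^*(s,a)$.

\begin{definition}
A WCMDP is \emph{non-blocking} if, for every $i$, the set
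\[
\mathcal A_{-i}(s)=\{a_{-i}:\ (a_i,a_{-i})\in\mathcal A(s)\text{ for some }a_i\}
\]
does not depend on $x_i$. Here $a_{-i}=(a_j)_{j\ne i}$.
\end{definition}

Each of the following conditions is sufficient, for any number of constraints and any budgets.
\begin{itemize}
\item No $d_i$ depends on $x_i$. This covers multi-action restless bandits, with inequality or equality budgets, and the constraints of all three applications in \cite{elshar}.
\item The constraints are of \emph{packing} type: $d_i\ge0$, and each $s_i$ has an action with $d_i=0$. In this case $\mathcal A_{-i}(s)=\{a_{-i}:\sum_{j\ne i}d_j(s_j,a_j)\le b(w)\}$.
\end{itemize}

\subsection{Lagrangian Relaxation}

For $\lambda\in\mathbb R_+^L$, let $Q_i^\lambda$ be the optimal action value of subproblem $i$ with reward $r_i-\lambda^\top d_i$ and no constraints. Let $B$ solve $B(w)=b(w)+\gamma\sum_{w'}q(w'\mid w)B(w')$. Weak duality \cite[Proposition 1]{elshar} states that
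\begin{equation}\label{eq:dual}
Q^*(s,a)\le Q^\lambda(s,a):=\lambda^\top B(w)+\sum_iQ_i^\lambda(s_i,a_i),\qquad (s,a)\in\Z.
\end{equation}

\subsection{Entropic Bounds}

The gap in \eqref{eq:dual} need not be small. Our analysis uses a second family of bounds, which the algorithms never compute. For $\theta\in\mathbb R$, let $\rho_\theta^\mu(f)=\theta^{-1}\log\mu(e^{\theta f})$, with $\rho^\mu_0(f)=\mu f$. At a pair $z$, abbreviate $p=\prod_ip_i(\cdot\mid x_i,a_i)$ and $q=q(\cdot\mid w)$, and define
\[
R^{(1)}_\theta f(z)=\rho^{P_z}_{\theta/N}(f),\qquad
R^{(2)}_\theta f(z)=\rho^q_{\theta/N}\bigl(w'\mapsto\rho^p_\theta(f(\cdot,w'))\bigr).
\]
Both operators are monotone and commute with adding constants. For either choice of $R_\theta$, the contraction principle gives a unique solution, with values in $[0,NH]$, of
\begin{equation}\label{eq:risk}
Q_\theta=r+\gamma R_\theta V_\theta,\qquad V_\theta(s)=\max_{a\in\mathcal A(s)}Q_\theta(s,a).
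\end{equation}
By Jensen's inequality, $Q_\theta$ lies above $Q^*$ for $\theta>0$ and below it for $\theta<0$.

\begin{prop}\label{prop:risk}
Let $R_\theta=R^{(1)}_\theta$, or let $R_\theta=R^{(2)}_\theta$ and suppose the WCMDP is non-blocking. Then
\[
\|Q_\theta-Q^*\|\le 12\,|\theta|\,NH^2\qquad\text{for all }\theta\in\mathbb R.
\]
\end{prop}

The second operator is $N$ times as sensitive to endogenous noise as the first, yet it obeys the same bound. The order $|\theta|NH^2$ is the one that holds for a sum of $N$ independent returns in $[0,H]$, although the optimal policy can make the returns dependent.

\section{Recombined Weakly Coupled Q-learning}

\subsection{Setup}

The agent follows one trajectory under any feasible behavioral policy, which may depend on the entire history. It receives the same information as in \cite{elshar}.

\begin{assumption}[Observability]\label{as:obs}
In state $s$, the agent sees $b(w)$ and every $d_i(s_i,\cdot)$. After acting, it sees every $r_i(s_i,a_i)$ and the next state.
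\end{assumption}

Each step produces one outcome from each of $N+1$ rows. Let $X_{i,k}(x_i,a_i)$ be the $k$th outcome of the row $p_i(\cdot\mid x_i,a_i)$, and $Y_k(w)$ the $k$th outcome of $q(\cdot\mid w)$. We can construct the process by drawing an infinite i.i.d.\ sequence for each row in advance, independently across rows, and reading the next unread entry whenever a row is used. We use this construction throughout, so all these variables are independent whatever the behavioral policy.

Set $m_n=0$ if some local pair is still unvisited after $n$ steps. Otherwise $r$, $d$, and $b$ are known, and we let $m_n$ be the smallest number of outcomes observed from any row.

\subsection{Algorithm Description}

\emph{Recombined WCQL} takes a finite set $\Lambda\subset\mathbb R^L_+$ and learning rates $\alpha_k,\beta_k,\eta_k$. It executes round $k$ as soon as $m_n\ge k$.

\textbf{Recombining transitions.} For every $z=(s,a)\in\Z$, visited or not, form
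\[
\sigma_k(z)=\bigl(X_{1,k}(x_1,a_1),\dots,X_{N,k}(x_N,a_N),Y_k(w)\bigr).
\]
For fixed $z$, these states are i.i.d.\ with law $P_z$. They are strongly dependent across $z$.

\textbf{Subagents and Lagrangian bounds.} For every $\lambda\in\Lambda$, local pair, and $w$, put $s_i'=(X_{i,k}(x_i,a_i),Y_k(w))$ and
\begin{align*}
Q^\lambda_{i,k}(s_i,a_i)&=(1-\beta_k)Q^\lambda_{i,k-1}(s_i,a_i)
+\beta_k\bigl[(r_i-\lambda^\top d_i)(s_i,a_i)+\gamma\max_{a_i'}Q^\lambda_{i,k-1}(s_i',a_i')\bigr],\\
B_k(w)&=(1-\eta_k)B_{k-1}(w)+\eta_k\bigl[b(w)+\gamma B_{k-1}(Y_k(w))\bigr],\\
Q_k^\lambda(s,a)&=\lambda^\top B_k(w)+\textstyle\sum_iQ^\lambda_{i,k}(s_i,a_i).
\end{align*}

\textbf{Projected main update.} On $\Z$, set $Q_k'=\min\{U_kQ'_{k-1},\ \min_{\lambda\in\Lambda}Q_k^\lambda\}$, where
\[
(U_kQ)(z)=(1-\alpha_k)Q(z)+\alpha_k\Bigl[r(z)+\gamma\max_{a'\in\mathcal A(\sigma_k(z))}Q(\sigma_k(z),a')\Bigr].
\]

The update formulas are those of WCQL, and no transition probability is estimated. The change is that they are applied to every entry, using $\sigma_k$. Some change is necessary, as the next example shows.

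\begin{example}\label{ex}
Let $N$ be even, $W=1$, and $\mathcal X_i=\mathcal A_i=\{0,1\}$. Next states are uniform, $r_i=(1+x_ia_i)/2$, and the constraint is $\sum_ia_i\le N/2$. Then $Q^*\ge NH/2$. In the original WCQL, an unvisited entry can change only by projection, which cannot raise it. Started from a zero main table, WCQL therefore has error at least $NH/2$ after any $n<2^N$ steps, under every behavioral policy.

Now activate a uniformly random half of the subproblems at each step. From any history, a given local pair is visited within four steps with probability at least $1-(3/4)^3>1/2$. By Corollary~\ref{cor} below, recombined WCQL reaches error $\varepsilon N$ in $O(H^4/\varepsilon^2+\log N)$ steps, at any fixed confidence.
\end{example}

\subsection{Convergence Analysis}

We replace the joint visitation condition of \cite[Assumption 2]{elshar} by a local one, which that assumption implies.

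\begin{assumption}[Local coverage]\label{as:cov}
With probability one, each local pair is visited infinitely often.
\end{assumption}

For $\delta\in(0,1)$, write $\ell=D+\log(2/\delta)$, with $D$ as in \eqref{eq:D}.

\begin{thm}\label{thm:ql}
Suppose Assumptions \ref{as:obs} and \ref{as:cov} hold. Let $(\alpha_k)$, $(\beta_k)$, and $(\eta_k)$ be deterministic sequences in $[0,1]$, each with infinite sum and finite sum of squares. For any initial tables, with probability one:
\begin{enumerate}[label=(\roman*)]
\item $Q^\lambda_{i,k}\to Q_i^\lambda$ for every $i$ and $\lambda\in\Lambda$;
\item $Q_k^\lambda\to Q^\lambda\ge Q^*$ on $\Z$ for every $\lambda\in\Lambda$;
\item $Q_k'\to Q^*$ on all of $\Z$, including pairs that are never visited.
\end{enumerate}
Suppose further that $\alpha_k=\beta_k=\eta_k=2H/(2H+k-1)$, that $Q^\lambda_{i,0}=0$ and $B_0=0$, and that $0\le Q'_0\le NH$. Then:
\begin{enumerate}[label=(\roman*),start=4]
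\item for every $k\ge1$, with probability at least $1-\delta$,
\[
\|Q_k'-Q^*\|\le44\,N\sqrt{H^4\ell/k}.
\]
\end{enumerate}
\end{thm}

The bound does not involve $L$, $d$, $b$, or $\Lambda$. For a non-blocking WCMDP, $\ell\le W+\log(8K/\delta)$, so the error per subproblem is bounded uniformly in $N$. Since $Q_k'\le Q_k^\lambda$, part (iv) also shows that all the learned Lagrangian bounds are valid up to the same error.

\section{Recombination with Replay}

Recombined WCQL uses each outcome in one round only. Reusing outcomes saves a factor $H$ in sample size. When $m_n\ge1$, let $\widehat P_n$ be the product kernel obtained by replacing each row with the empirical distribution of all its outcomes so far. This is the law of a transition assembled by sampling independently from one replay buffer per row. Let $\widehat Q_n$ be the optimal action value of the WCMDP with kernel $\widehat P_n$. It can be computed by value iteration, or as the limit of Q-learning on replayed transitions.

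\begin{thm}\label{thm:replay}
Suppose Assumption \ref{as:obs} holds, and fix an integer $m\ge1$. With probability at least $1-\delta$, simultaneously for all $n$ with $m_n\ge m$,
\[
\|\widehat Q_n-Q^*\|\le17\,N\sqrt{H^3\ell/m}.
\]
\end{thm}

Both theorems translate into bounds on the length of the trajectory.

\begin{cor}\label{cor}
Suppose Assumption \ref{as:obs} holds and that, from every history, each local pair is visited within $\tau$ steps with probability at least $1/2$. With probability at least $1-2\delta$, the error is at most $\varepsilon N$ after
\[
\tau\bigl\lceil 4m+8\log(NKW/\delta)\bigr\rceil
\]
steps. Here $m=\lceil 17^2H^3\ell/\varepsilon^2\rceil$ for $\widehat Q_n$, and $m=\lceil44^2H^4\ell/\varepsilon^2\rceil$ for the iterate $Q_m'$ of Theorem \ref{thm:ql}(iv).
\end{cor}

For a non-blocking WCMDP with bounded $\tau$, the number of steps thus grows with $N$ only through an additive $O(\log N)$.

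\section{Lower Bounds}

We now give the estimator $r$, $d$, $b$, and $m$ independent outcomes of every row. In this section, $K$ and $W$ are upper bounds on the sizes of the spaces.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1/2$, $K\ge34$, and $N,W,m\ge1$. For every estimator $\widehat Q$, each class below contains a WCMDP on which, with probability at least $1/2$,
\[
\|\widehat Q-Q^*\|\ge c\,N\min\Bigl\{H,\sqrt{H^3D/m}\Bigr\}.
\]
\begin{enumerate}[label=(\roman*)]
\item WCMDPs with one linking constraint, with $D=D_1$.
\item Non-blocking WCMDPs, with $D=\min\{D_1,D_2\}$.
\end{enumerate}
\end{thm}

The replay estimate takes values in $[0,NH]$, so Theorem~\ref{thm:replay} matches these bounds at constant confidence. Every term of \eqref{eq:D} is therefore needed.

\section{Conclusion}

After recombination, WCQL learns the exact optimal action value from coverage of the subproblems alone. The minimax error per subproblem is of order $\min\{H,\sqrt{H^3D/m}\}$, and replay attains it. For non-blocking constraints and a fixed exogenous space, this error is bounded uniformly in the number of subproblems.

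\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:risk}}

We first record some elementary facts. The quantity $\rho^\mu_\theta(f)$ is smooth in $(\theta,f)$ and nondecreasing in $\theta$. For $\theta\neq0$, let $\tilde\mu\propto\mu e^{\theta f}$ be the tilted distribution. It is the gradient of $\rho_\theta^\mu$ at $f$, and direct calculation gives
\begin{equation}\label{eq:tilt}
\begin{gathered}
\rho^\mu_\theta(f)=\tilde\mu f-\frac{\KL(\tilde\mu\|\mu)}{\theta},\qquad
\partial_\theta\rho^\mu_\theta(f)=\frac{\KL(\tilde\mu\|\mu)}{\theta^2},\\
\rho^\mu_\theta(f+h)-\rho^\mu_\theta(f)=\rho^{\tilde\mu}_\theta(h).
\end{gathered}
\end{equation}
Suppose $|\theta|(\max f-\min f)\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $\KL(\tilde\mu\|\mu)=\log\tilde\mu(e^{-\theta(f-\tilde\mu f)})$, we have
\begin{equation}\label{eq:quad}
\rho^\mu_{|\theta|}(f)\le\mu f+|\theta|\Var_\mu(f),\qquad
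\KL(\tilde\mu\|\mu)\le\theta^2\Var_{\tilde\mu}(f).
\end{equation}
We also use the tensorization of entropy \cite[Chapter 4]{blm}: for a product distribution $p=\prod_ip_i$ and any $\nu\ll p$,
\begin{equation}\label{eq:han}
\KL(\nu\|p)\le\sum_i\E_{x\sim\nu}\,\KL\bigl(\nu(\cdot\mid x_{-i})\,\|\,p_i\bigr).
\end{equation}

It suffices to treat $R^{(2)}_\theta$. Indeed, any WCMDP can be viewed as a single subproblem with reward $r/N$ and a trivial exogenous state. That problem is non-blocking, and its solution of \eqref{eq:risk} is $1/N$ times the solution of the original problem with $R^{(1)}_\theta$. We may also assume $|\theta|\le1/(4H)$, because otherwise the claimed bound exceeds $NH$.

\textbf{Step 1: differentiating in $\theta$.} By smoothness and contraction, $Q_\theta$ and $V_\theta$ are locally Lipschitz in $\theta$. At $\theta=0$ they equal $Q^*$ and $V^*$. It is therefore enough to show $0\le\partial_\theta Q_\theta\le12NH^2$ at each $\theta\ne0$ where both are differentiable.

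Fix such a $\theta$. Put $t=\theta/N$ and $V=V_\theta$, and let $\pi$ be greedy for $Q_\theta$. For each $z\in\Z$, define
\begin{gather*}
g(w')=\rho_\theta^p(V(\cdot,w')),\qquad \tilde p_{w'}\propto p\,e^{\theta V(\cdot,w')},\qquad \tilde q\propto q\,e^{tg},\qquad
\widetilde P_z(x',w')=\tilde q(w')\tilde p_{w'}(x'),\\
I_0(z)=\KL(\tilde q\|q),\qquad I_1(z)=\sum_{w'}\tilde q(w')\KL(\tilde p_{w'}\|p).
\end{gather*}
Consider the chain with $z_0=z$, $s_{j+1}\sim\widetilde P_{z_j}$, and $z_{j+1}=(s_{j+1},\pi(s_{j+1}))$, where $j$ indexes time. For $u:\Z\to\mathbb R$, let
\[
Gu(z)=\E\sum_{j\ge0}\gamma^{j+1}u(z_j).
\]
The nonnegative function $\theta'\mapsto V_{\theta'}(s)-Q_{\theta'}(s,\pi(s))$ vanishes at $\theta$, so its derivative there is zero. Differentiating \eqref{eq:risk} with the help of \eqref{eq:tilt}, and iterating, gives
\begin{equation}\label{eq:deriv}
\partial_\theta Q_\theta=\gamma\widetilde P\,\partial_\theta V_\theta+\gamma\Bigl(\frac{I_0}{Nt^2}+\frac{I_1}{\theta^2}\Bigr)
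=\frac{GI_0}{Nt^2}+\frac{GI_1}{\theta^2}\ge0.
\end{equation}
Both terms will be bounded using the following lemma.

\begin{lem}\label{lem:tel}
Let $\Phi:\mathcal S\to[0,C]$, $\varphi:\Z\to[0,C]$, and $u:\Z\to[0,\infty)$. Suppose that
$\Phi(s)\le C/H+\gamma\varphi(z)+\gamma u(z)$ whenever $z=(s,\pi(s))$. Then, on all of $\Z$,
\[
G\bigl(\widetilde P(\Phi^2)-\varphi^2\bigr)\le2C^2+2C\,Gu.
\]
\end{lem}
\begin{proof}
The left side equals
\[
\E\Bigl[\sum_{j\ge1}\gamma^j\Phi(s_j)^2-\sum_{j\ge0}\gamma^{j+1}\varphi(z_j)^2\Bigr]
\le\E\sum_{j\ge1}\gamma^j\bigl[\Phi(s_j)^2-\gamma^2\varphi(z_j)^2\bigr].
\]
Factoring the difference of squares bounds each bracket on the right by $2C(C/H+\gamma u(z_j))$. Summing over $j$ gives the claim.
\end{proof}

\textbf{Step 2: marginal contributions.} Let $V^{-i}$ be the value function solving \eqref{eq:risk} with $r_i$ replaced by zero and the constraints unchanged. We claim that it does not depend on $x_i$. If $f$ does not depend on $x_i$, then $r-r_i+\gamma R_\theta f$ depends on neither $x_i$ nor $a_i$. Its maximum over $\mathcal A(s)$ is thus a maximum over $\mathcal A_{-i}(s)$, which does not depend on $x_i$ by the non-blocking property. Value iteration from zero proves the claim.

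Put $M_i=V-V^{-i}$ and $v_i(z)=\Var_{\widetilde P_z}(M_i)$. Since $0\le r_i\le1$, value iteration also gives $0\le M_i\le H$. The action $\pi(s)$ is feasible in the problem defining $V^{-i}$. Hence, at $z=(s,\pi(s))$,
\[
M_i(s)\le1+\gamma\bigl[R_\theta V-R_\theta(V-M_i)\bigr](z).
\]
Apply the last identity of \eqref{eq:tilt} at both levels of $R_\theta$, and then lower both parameters to $-|\theta|$:
\[
\bigl[R_\theta(V-M_i)-R_\theta V\bigr](z)
=\rho_t^{\tilde q}\bigl(w'\mapsto\rho_\theta^{\tilde p_{w'}}(-M_i(\cdot,w'))\bigr)
\ge\rho_{-|\theta|}^{\widetilde P_z}(-M_i)=-\rho_{|\theta|}^{\widetilde P_z}(M_i).
\]
By \eqref{eq:quad}, it follows that $M_i(s)\le1+\gamma\widetilde P_zM_i+\gamma|\theta|v_i(z)$. Lemma~\ref{lem:tel}, with $C=H$, $\Phi=M_i$, and $\varphi=\widetilde PM_i$, gives $Gv_i\le2H^2+2H|\theta|\,Gv_i$. As $2H|\theta|\le1/2$,
\begin{equation}\label{eq:vi}
Gv_i\le4H^2.
\end{equation}

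\textbf{Step 3: the endogenous term.} Under $\widetilde P_z$, the law of $x_i'$ given $(x'_{-i},w')$ is proportional to $p_ie^{\theta V}$. Because $V^{-i}$ does not depend on $x_i'$, it is also proportional to $p_ie^{\theta M_i}$. By \eqref{eq:han}, \eqref{eq:quad}, and the law of total variance,
\[
I_1(z)\le\theta^2\sum_i\E_{\widetilde P_z}\bigl[\Var(M_i\mid x'_{-i},w')\bigr]\le\theta^2\sum_iv_i(z).
\]
With \eqref{eq:vi}, this yields
\begin{equation}\label{eq:I1}
GI_1\le4\theta^2NH^2.
\end{equation}

\textbf{Step 4: the exogenous term.} Both $g(w')$ and $\tilde p_{w'}V(\cdot,w')$ lie in $[0,NH]$. By \eqref{eq:tilt}, they differ by $\KL(\tilde p_{w'}\|p)/|\theta|$. Jensen's inequality then gives $\tilde q(g^2)\le\widetilde P_z(V^2)+2NHI_1/|\theta|$. Since $|t|NH\le1$, \eqref{eq:quad} implies
\[
\frac{I_0}{t^2}\le\Var_{\tilde q}(g)\le\widetilde P(V^2)-(\tilde qg)^2+\frac{2NH}{|\theta|}I_1.
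\]
At $z=(s,\pi(s))$, equations \eqref{eq:risk} and \eqref{eq:tilt} give $V(s)\le N+\gamma\tilde qg+\gamma I_0(z)/|t|$. Apply Lemma~\ref{lem:tel} with $C=NH$, $\Phi=V$, and $\varphi=\tilde qg$, and then use \eqref{eq:I1}:
\[
\frac{GI_0}{t^2}\le2N^2H^2+2H|\theta|\frac{GI_0}{t^2}+8|\theta|N^2H^3\le4N^2H^2+\frac12\frac{GI_0}{t^2}.
\]
Thus $GI_0/t^2\le8N^2H^2$. Substituting this and \eqref{eq:I1} into \eqref{eq:deriv} gives $\partial_\theta Q_\theta\le12NH^2$. \qed

\subsection{A Uniform Bound on the Sampling Noise}

We treat two families $\mathcal P$ of random kernels together.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal P$ consists of the single kernel $\widehat P_z=\sum_{l\le k}\omega_l\delta_{\sigma_l(z)}$. The weights are deterministic, sum to one, and lie in $[0,1/m]$, where $m\ge1$ is real.
\item $\mathcal P$ consists of all product kernels in which each row is the empirical distribution of an initial segment of its outcomes. The lengths may differ between rows and are at least the integer $m$.
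\end{enumerate}

\begin{lem}\label{lem:noise}
Fix a deterministic $f:\mathcal S\to\mathbb R$, a number $\theta\neq0$, and $j\in\{1,2\}$. In both cases,
\[
\zeta=\sup_{\widehat P\in\mathcal P}\max_{z\in\Z}\Bigl[\frac{m\theta}{N}\bigl(\widehat Pf-R^{(j)}_\theta f\bigr)(z)\Bigr]_+
\qquad\text{satisfies}\qquad \E e^{\zeta/3}\le e^{2D_j}.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: one pair.} We show that if $F$ is deterministic and $P_z(e^F)=1$, then
\begin{equation}\label{eq:one}
\E\sup_{\widehat P\in\mathcal P}e^{m\widehat P_zF}\le4^{N+1}.
\end{equation}
In case (a), independence and Jensen's inequality bound the left side by $\prod_l P_z(e^F)^{m\omega_l}=1$.

In case (b), first let all lengths equal $m$. As in \cite[Section 5]{hoeffding}, $m\widehat P_zF$ is the average, over shifts $(c_1,\dots,c_N)$ taken modulo $m$, of
\[
\sum_{l=1}^mF(X_{1,l+c_1},\dots,X_{N,l+c_N},Y_l),
\]
where the outcomes come from the rows used by $z$. Each sum has $m$ independent arguments with law $P_z$. By convexity, $\E e^{m\widehat P_zF}\le1$.

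To allow all lengths, we iterate Doob's inequality as in \cite{cairoli}. The empirical distribution of a row is a reverse martingale in its length $k$. Condition on the other rows, and let $Z_k$ be the supremum of $e^{m\widehat P_zF/2}$ over any fixed set of choices of their lengths. This is a bounded convex function of the empirical distribution, hence a nonnegative reverse submartingale. Doob's inequality gives $\E\sup_{k\ge m}Z_k^2\le4\E Z_m^2$. Applying it in turn to the $N+1$ rows used by $z$ proves \eqref{eq:one}.

Summing over $z$, for any deterministic functions $F_z$ with $P_z(e^{F_z})=1$, we obtain
\begin{equation}\label{eq:all}
\E e^{\zeta_1}\le1+4^{N+1}K^NW\le5W(4K)^N,\qquad \zeta_1:=\sup_{\widehat P}\max_z\,[m\widehat P_zF_z]_+.
\end{equation}
For $j=1$, take $F_z=(\theta/N)(f-R^{(1)}_\theta f(z))$. Then $\zeta=\zeta_1$ and $\E e^\zeta\le5e^{D_1}\le e^{3D_1}$. Jensen's inequality proves this case.

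\textbf{Step 2: one exogenous row.} Let $\hat q$ be a weighted empirical distribution of an exogenous row $q$, with weights as in (a). We claim that
\begin{equation}\label{eq:kl}
\E e^{m\KL(\hat q\|q)/2}\le e^{2W}.
\end{equation}
Bounds of this kind are known for equal weights \cite{agrawal}; we give a proof that covers unequal ones. Restrict attention to the support of $q$, and put
\[
\phi_w(u)=m\bigl[u\log(u/q(w))-u+q(w)\bigr],\qquad\text{so that}\qquad m\KL(\hat q\|q)=\sum_w\phi_w(\hat q(w)).
\]
The tangent to $\phi_w$ at $y>0$ is $T_{w,y}(u)=m[u\log(y/q(w))-y+q(w)]$. For deterministic $h$, Jensen's inequality gives $\E e^{m\hat qh}\le q(e^h)^m\le e^{m(q(e^h)-1)}$. Taking $h(w)=\log(y_w/q(w))$ shows that
\begin{equation}\label{eq:tan}
\E\prod_we^{T_{w,y_w}(\hat q(w))}\le1\qquad\text{for all deterministic }y_w>0.
\end{equation}
Let $\mathcal Y_w$ be the set of $y>0$ at which $\phi_w$ is an integer. It has one point at level zero and at most two at each positive level. For any $u\ge0$, some $y\in\mathcal Y_w$ between $q(w)$ and $u$ satisfies $\phi_w(u)\le\phi_w(y)+1$. For this $y$, we also have $T_{w,y}(u)\ge\phi_w(y)$. Consequently,
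\[
e^{\phi_w(u)/2}\le\sum_{y\in\mathcal Y_w}e^{(1-\phi_w(y))/2}\,e^{T_{w,y}(u)}.
\]
The coefficients sum to at most $e^{1/2}(1+2\sum_{l\ge1}e^{-l/2})<e^2$. Multiplying over $w$, expanding, and applying \eqref{eq:tan} proves \eqref{eq:kl}.

Let $\zeta_0$ be the supremum of $m\KL(\hat q(\cdot\mid w)\|q(\cdot\mid w))$ over $w$ and $\widehat P\in\mathcal P$, where $\hat q$ is the exogenous marginal of $\widehat P$. In case (b), apply Doob's inequality to the convex function $e^{m\KL(\hat q\|q)/4}$ of $\hat q$. Summing over $w$ gives, in both cases,
\[
\E e^{\zeta_0/2}\le4We^{2W}.
\]

\textbf{Step 3: the case $j=2$.} Define
\[
g_z(w')=\rho_\theta^p(f(\cdot,w')),\qquad F_z=\theta(f-g_z),\qquad h_z=\frac\theta N\bigl(g_z-R_\theta^{(2)}f(z)\bigr).
\]
Then $P_z(e^{F_z})=1$ and $q(e^{h_z})=1$. The latter implies $\hat qh_z\le\KL(\hat q\|q)$, by Jensen's inequality. Since
\[
\frac{m\theta}N\bigl(\widehat Pf-R_\theta^{(2)}f\bigr)(z)=\frac{m\widehat P_zF_z}{N}+m\hat qh_z,
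\]
we have $\zeta\le\zeta_1/N+\zeta_0$. The division by $N$ absorbs the union bound over $\Z$: by \eqref{eq:all} and Jensen's inequality, $\E e^{\zeta_1/N}\le20KW$. H\"older's inequality now gives
\[
\E e^{\zeta/3}\le(20KW)^{1/3}(4We^{2W})^{2/3}=(320KW^3e^{4W})^{1/3}\le e^{2D_2},
\]
using $320K\le(4K)^6$ and $W^3\le e^{2W}$.
\end{proof}

In the next two subsections, $R_\theta=R_\theta^{(2)}$ if the WCMDP is non-blocking and $D_2<D_1$, and $R_\theta=R_\theta^{(1)}$ otherwise. Proposition~\ref{prop:risk} then applies, and Lemma~\ref{lem:noise} holds with $D_j=D$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\E e^{\zeta/3}\le e^{2D}\quad\Longrightarrow\quad\mathbb P(\zeta>6\ell)\le\delta/2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:ql}}

Under Assumption~\ref{as:cov}, $m_n\to\infty$, so every round is executed. The map $U_k$ is monotone and satisfies $U_k(Q+c)=U_kQ+(1-\alpha_k/H)c$ for constants $c$.

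\textbf{Parts (i)--(iii).} We use the convergence theorem for Q-learning \cite{tsitsiklis}. In a finite discounted MDP, Q-learning converges almost surely to the optimal action value if the learning rates of each entry have infinite sum and finite sum of squares, and each sampled next state has the correct law given the past. Independence between the entries of one iteration is not required.

Applied to each subagent, this proves (i). Applied to each coordinate of $B_k$, as a problem with one action, it gives $B_k\to B$. Together with \eqref{eq:dual}, this proves (ii).

The theorem also shows that the unprojected iterates $\check Q_k=U_k\cdots U_1Q_0'$ converge to $Q^*$. By monotonicity, $Q'_k\le\check Q_k$. Put $e_k=\|\check Q_k-Q_k'\|$. Then
\[
e_k\le\max\Bigl\{(1-\alpha_k/H)e_{k-1},\ \max_{\lambda\in\Lambda}\max_{\Z}(\check Q_k-Q_k^\lambda)\Bigr\}.
\]
For any $\epsilon>0$, part (ii) shows that the second term is at most $\epsilon$ beyond some round $k_0$. Hence $e_k\le\max\{\epsilon,\,e_{k_0}\prod_{k_0<l\le k}(1-\alpha_l/H)\}$. The product tends to zero, which proves (iii).

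\textbf{Part (iv): removing the projection.} With a common learning rate, adding the subagent updates and the update of $\lambda^\top B_k$ gives
\[
Q_k^\lambda(z)=(1-\alpha_k)Q^\lambda_{k-1}(z)+\alpha_k\Bigl[r(z)+\lambda^\top\bigl(b-\textstyle\sum_id_i\bigr)(z)
+\gamma\displaystyle\max_{a'\in\prod_i\mathcal A_i}Q_{k-1}^\lambda(\sigma_k(z),a')\Bigr].
\]
Thus $Q_k^\lambda\ge U_kQ_{k-1}^\lambda$ on $\Z$. Let $\underline Q_k=U_k\cdots U_10$. Since $Q_0^\lambda=0\le Q_0'$, induction yields $Q_k^\lambda\ge\underline Q_k$ and then
\begin{equation}\label{eq:sandwich}
\underline Q_k\le Q_k'\le\check Q_k.
\end{equation}

\textbf{Part (iv): comparison with $Q_\theta$.} Fix $\theta\ne0$. Put $E_k=\check Q_k-Q_\theta$ if $\theta>0$, and $E_k=Q_\theta-\underline Q_k$ if $\theta<0$. In both cases $E_0\le NH$ and
\[
E_k\le(1-\alpha_k)E_{k-1}+\alpha_k\gamma\bigl(\max_\Z E_{k-1}+\xi_k\bigr),\qquad
\xi_k(z)=\operatorname{sgn}(\theta)\bigl[V_\theta(\sigma_k(z))-R_\theta V_\theta(z)\bigr].
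\]
Starting from $\Xi_0=0$, $y_0=0$, and $u_0=NH$, define
\[
\Xi_k=(1-\alpha_k)\Xi_{k-1}+\alpha_k\xi_k,\qquad y_k=\max_\Z\,[\Xi_k]_+,\qquad u_k=(1-\alpha_k/H)u_{k-1}+\alpha_ky_{k-1}.
\]
Induction gives $E_k\le\gamma\Xi_k+u_k\le y_k+u_k$.

Write $c_k=2H+k-1$, so that $\alpha_k=2H/c_k$. We have $\Xi_k=\sum_{l\le k}\omega_l\xi_l$ with $\omega_l=\alpha_l\prod_{l<j\le k}(1-\alpha_j)$. The weights sum to one because $\alpha_1=1$. They are at most $\alpha_k$ because $\omega_{l-1}/\omega_l=(l-1)/c_{l-1}\le1$. Lemma~\ref{lem:noise} in case (a), with $f=V_\theta$ and $m=1/\alpha_k$, therefore gives
\[
y_k=N\alpha_k\zeta^{(k)}/|\theta|,\qquad \zeta^{(k)}\ge0,\qquad \E e^{\zeta^{(k)}/3}\le e^{2D}.
\]
Since $1-\alpha_l/H=c_{l-2}/c_l$, the recursion for $u_k$ telescopes:
\[
y_k+u_k=\frac{c_{-1}c_0}{c_{k-1}c_k}NH+\frac N{|\theta|}\Bigl[\frac{2H}{c_k}\zeta^{(k)}+\frac{4H^2}{c_{k-1}c_k}\sum_{l=1}^{k-1}\zeta^{(l)}\Bigr]
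\le\frac{2NH^2}k+\frac{6NH^2}{|\theta|k}\,\bar\zeta.
\]
Here we used $c_k\ge c_{k-1}\ge k$, and $\bar\zeta$ is a convex combination of $\zeta^{(1)},\dots,\zeta^{(k)}$ with deterministic coefficients. By convexity, \eqref{eq:markov} applies to $\bar\zeta$.

Take $\theta=\pm\sqrt{3\ell/k}$. By a union bound over the two signs, \eqref{eq:sandwich}, and Proposition~\ref{prop:risk}, with probability at least $1-\delta$,
\[
\|Q_k'-Q^*\|\le NH^2\Bigl(12|\theta|+\frac{36\ell}{|\theta|k}+\frac2k\Bigr)\le(24\sqrt3+2)NH^2\sqrt{\ell/k}.
\]
The last step uses $\ell\ge1$, and $24\sqrt3+2<44$. \qed

\subsection{Proofs of Theorem \ref{thm:replay} and Corollary \ref{cor}}

Fix $\theta\neq0$ and let $\zeta$ be given by Lemma~\ref{lem:noise} in case (b), with $f=V_\theta$. Whenever $m_n\ge m$, the kernel $\widehat P_n$ belongs to $\mathcal P$. Writing $\widehat V_n$ for its optimal value function, we have
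\[
\widehat Q_n-Q_\theta=\gamma\widehat P_n(\widehat V_n-V_\theta)+\gamma(\widehat P_nV_\theta-R_\theta V_\theta).
\]
Hence $e=\max_\Z\operatorname{sgn}(\theta)(\widehat Q_n-Q_\theta)$ satisfies $e\le\gamma e+N\zeta/(m|\theta|)$, that is, $e\le NH\zeta/(m|\theta|)$. Take $\theta=\pm\sqrt{\ell/(2mH)}$. By \eqref{eq:markov} and Proposition~\ref{prop:risk}, with probability at least $1-\delta$, all such $n$ satisfy
\[
\|\widehat Q_n-Q^*\|\le12|\theta|NH^2+\frac{6NH\ell}{m|\theta|}=12\sqrt2\,N\sqrt{H^3\ell/m}.
\]
Since $12\sqrt2<17$, this proves the theorem.

For the corollary, split the trajectory into $T=\lceil4m+8\log(NKW/\delta)\rceil$ blocks of length $\tau$. The number of blocks visiting a given local pair stochastically dominates a $\mathrm{Binomial}(T,1/2)$ variable. By Hoeffding's inequality, it is below $T/4$ with probability at most $e^{-T/8}$. There are at most $NKW$ local pairs, so $m_{\tau T}\ge m$ with probability at least $1-\delta$. The hypothesis also implies Assumption~\ref{as:cov}, and Theorems~\ref{thm:ql} and \ref{thm:replay} finish the proof. \qed

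\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Tools.} Suppose that $M\ge16$ instances share $r,d,b$, and that their data laws satisfy $\KL(\mathbb P_u\|\mathbb P_0)\le\frac14\log M$ for some reference law $\mathbb P_0$. By Fano's inequality, any rule for identifying the instance has average error probability at least
\[
1-\frac{\frac14\log M+\log2}{\log M}\ge\frac12.
\]
If the optimal action values are pairwise at distance at least $2e$, every estimator therefore has error at least $e$, with probability at least $1/2$, on one of the instances.

We build four families with a perturbation size $\Delta\in(0,1]$. The reference law is always the one with $\Delta=0$. For $h\le1/2$, comparison with the $\chi^2$ divergence gives
\[
\KL\bigl(\mathrm{Ber}(h(1+\Delta))\,\|\,\mathrm{Ber}(h)\bigr)\le2h\Delta^2.
\]
A unit reward stream that begins at a geometric time on $\{1,2,\dots\}$ with parameter $y$ has value $H\psi(y)$, where $\psi(y)=\gamma y/(1-\gamma+\gamma y)$. Since $\gamma\ge1/2$,
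\begin{equation}\label{eq:psi}
\psi'(y)=\frac{\gamma(1-\gamma)}{(1-\gamma+\gamma y)^2}\ge\frac H8\qquad(0\le y\le1/H).
\end{equation}

Let $J=\lfloor K/2\rfloor-1\ge16$, $\mathcal X_i=\{0,\dots,J\}$, and $\mathcal A_i=\{0,1\}$. Extend the constant words to a maximal code $\mathcal C\subset\{1,\dots,J\}^N$ in which distinct words agree in at most $N/2$ positions. At most $2^NJ^{N/2}$ words agree with a given word in more than $N/2$ positions. Since $J^2\ge4K$, maximality gives
\[
|\mathcal C|\ge16,\qquad |\mathcal C|\ge(\sqrt J/2)^N\ge J^{N/4}\ge(4K)^{N/8}.
\]

\textbf{Family A: no coupling.} There is one exogenous state, the constraint is vacuous, and $r_i=\ind\{x_i=0\}$. Let $h=1/(2H)$. In instance $u\in\mathcal C$, state $0$ is absorbing. From $x_i\ge1$, under either action, subproblem $i$ moves to $0$ with probability $h_i=h(1+\Delta\ind\{x_i=u_i\})$ and otherwise stays.

For $x\in\mathcal C$, we have $Q^*(x,0)=H\sum_i\psi(h_i)$. By \eqref{eq:psi}, the values of instances $u\ne v$ at $x=u$ differ by at least $H(N/2)(H/8)h\Delta=NH\Delta/32$. The divergence from the reference is at most $Nm\Delta^2/H$, so we may take
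\[
\Delta^2=\min\{1,\ H\log|\mathcal C|/(4Nm)\}.
\]

\textbf{Family B: one blocking constraint.} Use the same transitions with $h=1/(2NH)$. Let $r_i=a_i$, and impose
\[
\sum_i\bigl(a_i+N\ind\{x_i\ne0\}\bigr)\le N^2.
\]
Only $a=0$ is feasible until some subproblem reaches $0$, and every action is feasible afterwards. For $x\in\mathcal C$, we thus have $Q^*(x,0)=NH\psi(y)$ with $y=1-\prod_i(1-h_i)$.

When all $h_i\in[h,2h]$, we have $y\le1/H$ and $\partial y/\partial h_i\ge1-1/H\ge1/2$. The values of $u\ne v$ at $x=u$ therefore differ by at least $NH(H/8)(1/2)(N/2)h\Delta=NH\Delta/64$. The divergence is now at most $m\Delta^2/H$, so we may take
\[
\Delta^2=\min\{1,\ H\log|\mathcal C|/(4m)\}.
\]

\textbf{Family C: one special exogenous row.} Suppose $W\ge47$. The constraint is vacuous, endogenous states never move, and $r_i=\ind\{w=0\}$. The exogenous state evolves on $\{0,\dots,W-1\}$ like one subproblem of Family A, with special state $u\in\{1,\dots,W-1\}$. At $w=u$, instance $u$ differs from every other by at least $NH\Delta/16$. The divergence is at most $m\Delta^2/H$, so we may take
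\[
\Delta^2=\min\{1,\ H\log(W-1)/(4m)\}.
\]

\textbf{Family D: exogenous budgets.} Suppose $W\ge47$, and let $T=\lfloor(W-1)/2\rfloor\ge23$. Choose a maximal set $\Sigma\subset\{\pm1\}^T$ with pairwise Hamming distances at least $T/4$. Hoeffding's inequality gives $|\Sigma|\ge e^{T/8}\ge16$. Let $M=\min\{|\Sigma|,|\mathcal C|\}$, and select distinct $\nu^1,\dots,\nu^M\in\Sigma$ and distinct $x^1,\dots,x^M\in\mathcal C$.

Endogenous states never move, and $r_i=a_i$. The exogenous states are $w_0$ and the absorbing states $(l,\epsilon)\in\{1,\dots,T\}\times\{\pm1\}$. Let $h=1/(2H)$. In instance $u\le M$,
\[
q(w_0\mid w_0)=1-h,\qquad q((l,\epsilon)\mid w_0)=\frac h{2T}(1+\Delta\epsilon\nu_l^u).
\]
For each $I\subset\{1,\dots,N\}$ with $|I|>N/2$ and each $y\in\{0,\dots,J\}^I$, impose
\[
\sum_{i\in I}a_i\ind\{x_i=y_i\}\le b_{I,y}(w).
\]
Set $b_{I,y}(w)=|I|$ if $y=x^v|_I$ and $w=(l,\nu^v_l)$ for some $v$ and $l$. Otherwise set $b_{I,y}(w)=|I|-1$. These are packing constraints, so they are non-blocking, and they do not depend on the instance $u$.

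At $x=x^v$, only constraints with $y=x^v|_I$ can be violated. Such a restriction determines $v$, because $|I|>N/2$. Hence all actions are feasible when $w=(l,\nu_l^v)$ for some $l$. At every other $w$, feasibility means $\sum_ia_i\le\lfloor N/2\rfloor$. In instance $u$, this gives
\[
Q^*((x^v,w_0),0)=\gamma H\lfloor N/2\rfloor+\lceil N/2\rceil H\psi(h)\cdot\frac12\Bigl(1+\Delta\frac{\langle\nu^u,\nu^v\rangle}T\Bigr).
\]
We have $\psi(h)\ge1/16$ by \eqref{eq:psi}, and $\langle\nu^u,\nu^v\rangle\le T/2$ for $u\ne v$. At this pair, instances $u$ and $v$ therefore differ by at least $NH\Delta/128$. The only perturbed row has $\chi^2$ divergence $h\Delta^2$ from the reference, so we may take
\[
\Delta^2=\min\{1,\ H\log M/(4m)\}.
\]

\textbf{Combining the families.} Each family yields a lower bound $c'N\min\{H,\sqrt{H^3D'/m}\}$ with an absolute constant $c'>0$. For A, B, C, and D, respectively,
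\[
D'=\log(4K),\qquad N\log(4K),\qquad \log W,\qquad \min\{W,N\log(4K)\}.
\]
Families B and C prove (i). Families A, C, and D are non-blocking, and they prove (ii) because
\[
\min\{D_1,D_2\}\le\log(4K)+\log W+\min\{W,N\log(4K)\}.
\]
If $W<47$, then $W\le10\log(4K)$, and Families A and B suffice. \qed

\section{Limitations and Future Work}

Our results concern samples. The main table is still exponential in $N$, as it is in WCQL, and each round updates all of it. The gain comes from recombination: we prove that the Lagrangian projection preserves the rate, but not that it improves it. The model-free bound uses a factor $H$ more samples than the minimax rate, which we attain only with replay. The time $\tau$ in Corollary~\ref{cor} can grow with $N$ when budgets are small, and the lower bounds are for equal sample sizes across rows.

A policy that is greedy for an estimate with error $\varepsilon N$ loses at most $2H\varepsilon N$ \cite{singh}. Our theorems thus give policy guarantees with the same dependence on $N$, but we do not claim that their dependence on $H$ is optimal.

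\end{document}
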